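# Minimax Search without Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a search algorithm for two-player zero-sum games that does not need to know how accurate its evaluations are. It applies to game trees with a heuristic evaluator and to nonconvex–nonconcave max–min optimization of a black-box function, with or without noise. Up to logarithmic factors, it attains the convergence rates that previously required known error bounds, and it converges exponentially when few lines of play are nearly optimal. We also prove lower bounds that hold in a neighborhood of each instance. When errors decay geometrically with depth, they match up to logarithmic factors for all algorithms in max–min optimization, and for deterministic or batched algorithms in game trees.

## 1 Introduction

We study how to find the value $v$ of a sequential zero-sum game, and a good first move, from $n$ inexact evaluations. One case is a game tree searched with a learned value function. Another is robust optimization, $\sup_x\inf_y f(x,y)$, where one evaluation of $f$ stands for a whole region. An algorithm returns an estimate $\hat v$ and a move $\hat a$ for the maximizing player. Writing $V(\hat a)$ for the true value of that move, its *loss* is

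$$r_n=\max\{|\hat v-v|,\ v-V(\hat a)\}.$$

An efficient search must abandon most lines of play early. The usual justification for doing so is a known bound on the evaluation error. B\* [1] and optimistic minimax search (OMS) [2] take such bounds as input, and OMS has a convergence rate governed by the number of nearly optimal lines. Best-arm methods for Monte Carlo tree search [3, 4] build confidence bounds from unbiased samples at the leaves of a fixed tree. The bias of a learned evaluator, however, is rarely known, and neither is the smoothness of a black-box function.

For one player, this difficulty has been overcome. DIRECT [5], SOO [6], POO [7] and SequOOL [8] search under all candidate bounds at once. EXOTIC [9] carries the approach over to min–max problems that are convex or concave for one of the players. To our knowledge, it has remained open whether general two-player search can adapt in the same way.

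We show that it can. We also show that the quantity governing our algorithm's cost is a lower bound, even for algorithms that are told the error bounds.

## 2 Minimax Search with Inexact Evaluations

A game is a rooted tree of *positions* with bounded values $V$. At a MAX position, $V$ is the supremum of the values of the children. At a MIN position it is the infimum. The root is a MAX position with value $v$.

The algorithm sees the game through a tree of *cells*. Each cell $C$ is a set of positions, has at most $K$ children, and has an evaluation $e(C)$. We treat two settings together.

- **Tree games.** Every position has between $1$ and $K$ moves, and finished games are padded with forced moves. A cell is a single position, its children are given by the moves, and $e$ is a heuristic evaluator.
- **Box games.** Here $v=\sup_{x_1}\inf_{x_2}\cdots f(x_1,\dots,x_k)$ with $k$ stages, and the positions are the prefixes $(x_1,\dots,x_i)$. The domain of each $x_i$ has a nested sequence of finite partitions, starting with the trivial one. A cell of depth $h$ is a product of members of the $h$-th partitions, and $e(C)$ is the value of $f$ at a fixed point of $C$.

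A query to $C$ returns $e(C)$ plus independent, centered, $\sigma$-sub-Gaussian noise. The parameter $\sigma\ge0$ is known.

To *expand* a cell is to replace it by its children. A *frontier* is the result of finitely many expansions starting from the root cell. Given an estimate for each frontier cell, the *truncated game* stops on reaching a position in a frontier cell and pays that cell's estimate. We write $\hat V$ and $\hat v$ for its values. Computing them takes no queries and is a finite calculation, since in a box game the payoff is constant on the cells of a finite grid.

One-player methods rest on two facts: a higher evaluation is always more promising, and candidate answers can be compared by evaluating them. Both fail in games. A position with a high value may be one that the opponent avoids, and checking a proposed move means solving another game.

## 3 Simultaneous Minimax Search

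### 3.1 Overview

Define the *gap* of a position $a$ by

$$\Delta(a)=\max\{|V(a')-v| : a' \text{ lies on the path from the root to } a,\ \text{including } a\}.$$

This quantity appears in the analysis of OMS [2]. We make the following assumption.

**Assumption 1.** (Unknown accuracy) There is an *unknown* nonincreasing sequence $\delta_0,\delta_1,\ldots\ge0$ such that, for every cell $C$ of depth $h$ and every $a\in C$,

$$|e(C)-V(a)|\le\max\{\delta_h,\ \Delta(a)/4\}.$$

The second term lets the evaluator stay inaccurate, at any depth, on lines that follow a blunder. If the inequality holds without that term, we call $\delta$ a *uniform bound*.

Let $\hat\Delta$ denote the gap in the truncated game. If $\delta$ were known, it would suffice to expand the cells of depth $h$ on which $\hat\Delta$ is at most $4\delta_h$ somewhere. The threshold depends on $\delta$, but the order of the cells does not. Expanding the first few cells in that order therefore serves all affordable bounds at once.

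This requires $\hat\Delta$ to remain reliable, although it is computed from old, coarse evaluations that are never revisited. Lemma 1 provides the reason: errors that are small *relative to the gap* do not grow under minimax backup.

### 3.2 Description of the Algorithm

The basic step of Simultaneous Minimax Search (SMS) is a *sweep* with an integer parameter $m\ge1$ and widths

$$w_h=\Big\lfloor \frac{m}{(h+1)(1+\ln m)}\Big\rfloor+\Big\lfloor\sqrt{\frac m{h+1}}\Big\rfloor .$$

The frontier starts as the root cell. For $h=0,1,2,\dots$, the sweep does the following.

1. Estimate $e$ on the frontier cells of depth $h$.
2. Solve the truncated game. Give each of these cells a *score*, the minimum of $\hat\Delta$ over its positions.
3. Expand the $w_h$ such cells of lowest score, or all of them if there are fewer. If none is expanded, return $\hat v$ and a first move that attains it.

Since $w_h=0$ for $h\ge m$ and $\sum_h w_h\le3m$, a sweep estimates at most $4Km$ cells. Without noise, SMS is a single sweep with $m=\lfloor n/(4K)\rfloor$.

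For example, suppose MAX has two moves. MIN's replies to the first evaluate to $0.5$ and $0.9$, and the replies to the second evaluate to $0.1$ and $0.5$. Then $\hat v=0.5$ and the four scores are $0,\ 0.4,\ 0.4,\ 0.4$. The highest evaluation gets no priority. Neither does the second $0.5$, because it follows a move that appears to be refuted.

### 3.3 Technical Details for Noisy Evaluations

With noise, we assume $V\in[0,1]$ and run sweeps of increasing precision. Between sweeps, some positions are *frozen* with a stored value. A position is *live* if neither it nor any ancestor is frozen, and a cell is live if it contains a live position.

The sweep changes in three ways. The truncated game also stops at frozen positions, where it pays the stored value. Only live cells are estimated or expanded. Scores are minima over live positions.

Fix a failure probability $\eta\in(0,1)$ and put

$$\Lambda=1+\ln\frac n\eta,\qquad t_j=2^{-j},\qquad M_j=1+\Big\lfloor \frac{8\Lambda\sigma^2}{t_j^2}\Big\rfloor,\qquad m_j=\Big\lfloor\frac{n}{4K(j+1)\Lambda M_j}\Big\rfloor .$$

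For phases $j=0,1,\dots$, as long as $m_j\ge1$, SMS does the following.

1. Run a sweep from the root with parameter $m_j$, averaging $M_j$ fresh queries for each estimate. Call its output $(\hat v_j,\hat a_j)$.
2. If $j\ge1$ and either $|\hat v_j-\hat v_{j-1}|>3t_j$ or $\hat a_j$ is frozen, stop. Otherwise accept the output.
3. Freeze every live position $a$ of the final truncated game with $\hat\Delta(a)>4t_j$, storing $\hat V(a)$.

It returns the last accepted output. The number of queries is at most $\sum_{j<n}n/((j+1)\Lambda)\le n$.

### 3.4 Relation to Earlier Algorithms

The closest algorithm is OMS [2]. It needs exact evaluations and known intervals that contain the payoff of every continuation of a position. We need only that evaluations approximate minimax values, to an unknown accuracy.

The idea of serving all bounds by ranking cells of equal size is due to [5, 6]. The depth-by-depth schedule and the harmonic term in $w_h$ come from SequOOL [8], whose assumption is weaker than ours when there is only one player. The acceptance test is a form of Lepski's rule [10]. Best-first minimax [11] and drop-out expansion [12] also favor lines near the principal variation, but we know of no comparable guarantee for them.

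## 4 Analysis

We state the upper bounds first and the lower bounds second. All proofs are in the supplementary material.

**Definition 1.** (Critical cells) Let $N_h(u)$ be the number of cells of depth $h$ that contain a position of gap at most $u$. Put $H(t)=\min\{h:\delta_h\le t/2\}$. For $\varepsilon=2^{-J}$ with $H(\varepsilon)<\infty$, define

$$\mathcal C(\varepsilon)=\max_{0\le j\le J}\ N_{H(t_j)}(100t_j)\,\max\{1,\sigma^2/t_j^2\}.$$

**Theorem 1.** Let $\sigma=0$ and $n\ge4K$, and suppose Assumption 1 holds. If $N_h(10\delta_h)\le w_h$ for all $h<H$, then $r_n\le2\delta_H$.

**Theorem 2.** Suppose Assumption 1 holds and $V\in[0,1]$. Let $\varepsilon=2^{-J}$. If

$$n\ge72K\Lambda^3(J+1)(H(\varepsilon)+1)\,\mathcal C(\varepsilon),$$

then the algorithm of Section 3.3 has $r_n\le10\varepsilon$ with probability at least $1-\eta$.

The algorithm receives neither $\delta$ nor $\varepsilon$, so both theorems hold for the best admissible choices.

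**Corollary 1.** Suppose $\delta_h=\nu\rho^h$ with $\nu>0$ and $\rho\in(0,1)$. Suppose also that $N_h(200\delta_h/\rho)\le A\rho^{-dh}$ for all $h$, where $A$ is an integer and $d\ge0$.

- If $\sigma=0$ and $d=0$, then $r_n\le2\nu\rho^{\lfloor n/(4KA^2)\rfloor}$.
- If $\sigma=0$ and $d>0$, then $r_n=O\big((n/\log^2n)^{-1/d}\big)$.
- If $\sigma>0$ and $\eta=1/n$, then $\mathbb E\,r_n=\tilde O\big(n^{-1/(d+2)}\big)$.

The first two are the rates that OMS obtains with known bounds, apart from the logarithm and the constants, including the one in the gap threshold.

Our lower bound is local, in the spirit of [13]. The competing algorithm may know the whole game and only has to succeed on small perturbations of it. It may query any cell, or any point of a box. A *batch* is a set of queries chosen before any of their answers are seen.

**Theorem 3.** Let $G$ be any game with a uniform bound $\delta$, and let the noise be Gaussian with variance $\sigma^2\ge0$. Fix $h$ and $u>0$, and put

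$$N=N_h(u),\qquad s=u+2\delta_h,\qquad \theta=\min\{1,s^2/\sigma^2\},$$

with $\theta=1$ if $\sigma=0$. There is a finite family of games with the same positions and cells as $G$, whose values and evaluations are within $2s$ of those of $G$. Each has the uniform bound $\delta_i+4s$ at depths $i<h$ and $\delta_i$ at depths $i\ge h$.

Suppose an algorithm makes at most $n$ queries and, on every member of the family, estimates the value with error less than $u$ with probability at least $3/4$. Then:

- **(a)** $n\ge N$, if the algorithm is deterministic and $\sigma=0$.
- **(b)** $n\ge N/(56R\theta)$, if it uses at most $R$ batches.
- **(c)** $n\ge c_kN/\theta$, if $G$ is a box game with $k$ stages or a tree game with $h=k$. Here $c_k>0$ depends only on $k$.
- **(d)** $n\ge\sqrt N/(8\theta)$ in all cases.

**Remark 1.** (How the bounds match) Let $t$ attain the maximum in $\mathcal C(\varepsilon)$, and take $h=H(t)$ and $u=100t$. Then $s\le101t$, and the perturbed games have a uniform bound within a constant factor of $\delta$. Achieving loss $10\varepsilon$ on them takes $\Omega(\mathcal C(\varepsilon))$ queries in cases (a) and (c), and $\Omega(\mathcal C(\varepsilon)/R)$ in case (b).

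For geometrically decaying $\delta$ we have $H(\varepsilon)=O(\log(1/\varepsilon))$. For fixed $K$ and $k$, Theorem 2 then matches (a) and (c) up to logarithmic factors, and it matches (b) when $R$ is polylogarithmic. SMS can itself be run in few batches. Setting $w_h=0$ for $h\ge D\ge1$ gives at most $D+1$ batches per sweep and preserves both theorems for depths $H\le D$.

The next result shows that the factor of depth in the budget cannot be avoided when $\delta$ is unknown.

**Proposition 1.** Let $b,J\ge1$ be integers, $W=2^b$, $H=J(b+1)$ and $\sigma=0$. There is a family of tree games with $K=2$, each having a uniform bound with $\delta_H=0$ and $\sum_{h:\delta_h>0}N_h(10\delta_h)\le H+W$. Any algorithm that returns the exact value with probability at least $3/4$ on every member needs $HW/(2b+2)$ queries.

On this family, SMS needs $\tilde O(HW)$ queries by Theorem 1. The threshold rule of Section 3.1, which knows $\delta$, needs $O(H+W)$.

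**Remark 2.** (Sequential randomized search) The restrictions in (a) and (b) cannot simply be dropped. Randomized alpha–beta evaluates a complete binary alternating tree with $N$ Boolean leaves in $O(N^{0.754})$ expected queries [14]. We do not determine the instance-wise complexity of unrestricted randomized search in deep trees. We can show that the savings of any method that produces a certificate survive, at a cost equal to the number of candidate bounds.

**Proposition 2.** Consider a tree game with $\sigma=0$ and a uniform bound $\delta$, and let $\delta'\ge2\delta$. Let $v^-$ and $v^+$ be the values of the truncated games on frontiers $F^-$ and $F^+$, with payoffs $e-\delta'_h$ and $e+\delta'_h$ at depth $h$. On every frontier that refines both, the truncated game with payoffs $e$ satisfies $|\hat v-v|\le v^+-v^-$.

One may therefore run such a method under several candidate bounds on a shared tree and back up the result. It is not necessary to find out which candidate was valid.

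## 5 Examples

**Smooth max–min problems.** Partition $[0,1]^p$ into dyadic cubes. Suppose that $\nabla f$ is $L$-Lipschitz and that $\Delta(z)\ge c\operatorname{dist}(z,Z)^2$ for a finite set $Z$ of stationary points.

At a point at distance $l$ from $Z$, in a cube of diameter $r$, the evaluation error is at most $L(l+r)r$. If $l\ge r\max\{1,8L/c\}$, this is at most $\Delta(z)/4$. Otherwise it is $O(r^2)$. Assumption 1 therefore holds with $\delta_h=\nu4^{-h}$ for some $\nu$. Points of gap $O(\delta_h)$ lie within $O(2^{-h})$ of $Z$, so $d=0$.

Without noise, SMS thus solves the *global* problem to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ queries, knowing neither $L$ nor $c$. Nesting $k$ linearly convergent one-player searches gives only $O(\log^k(1/\varepsilon))$.

The growth condition requires no convexity. For two stages, let $f$ be $C^2$ and put $\varphi(x)=\min_yf(x,y)$. Suppose the maximizer $x^*$ of $\varphi$ and the best reply $y^*$ to it are unique and interior. Suppose also that $f_{yy}\succ0$ and $f_{xx}-f_{xy}f_{yy}^{-1}f_{yx}\prec0$ at $(x^*,y^*)$. By compactness and the implicit function theorem, the best reply $y(x)$ is $C^1$ near $x^*$. There, $v-\varphi$ and $f-\varphi$ grow quadratically in $x-x^*$ and $y-y(x)$ respectively. Away from $x^*$, $v-\varphi$ is bounded below. The condition follows from $\Delta\ge\max\{v-\varphi,(f-\varphi)/2\}$.

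**Monte Carlo search of a finite tree.** Take a tree of depth $D$ with unbiased leaf samples, $\sigma\le1$, and no useful evaluator elsewhere. Set $e=0$ and $\delta_h=1$ for $h<D$, and $\delta_h=0$ afterwards. Then

$$\mathcal C(\varepsilon)\le10^4\sum_{\text{leaves }a}\max\{\Delta(a),\varepsilon\}^{-2}.$$

Theorem 2 gives a fixed-budget counterpart of the fixed-confidence bound in [3], at any depth.

## 6 Conclusion

Ranking cells by their backed-up gap removes the need for error bounds in minimax search. The resulting algorithm converges exponentially when the number of critical cells per depth is bounded. For geometrically decaying uniform bounds, it is locally optimal up to logarithmic factors in box games, and among deterministic or batched algorithms in tree games. Unrestricted randomized search in deep trees remains open, as do chance moves, an unknown noise level, and the choice of partition.

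---

# Supplementary Material

We begin with the stability property behind both upper bounds. Call a truncated game *$t$-accurate* if the payoff at each stopping position $a$ is within $\max\{t,\Delta(a)/2\}$ of $V(a)$.

**Lemma 1.** (Stability of backup) Every position $a$ of a $t$-accurate truncated game satisfies:

1. $|\hat V(a)-V(a)|\le\max\{t,\Delta(a)/2\}$.
2. If $\Delta(a)\le2t$, then $\hat\Delta(a)\le4t$.
3. $\Delta(a)\le2\hat\Delta(a)+2t$.

In particular, $|\hat v-v|\le t$, and every first move attaining $\hat v$ has gap at most $2t$.

*Proof.* Put $\psi(u)=\max\{t,u/2\}$. This function is nondecreasing, and $\psi(u+l)\le\psi(u)+l$ for $l\ge0$.

The truncated game has bounded depth, so we may prove (1) by backward induction. It holds at stopping positions. Let $a$ be any other MAX position, let $c$ be a child, and put $l=V(a)-V(c)\ge0$. Then $\Delta(c)\le\Delta(a)+l$, so $|\hat V(c)-V(c)|\le\psi(\Delta(a))+l$. Hence

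$$V(a)-\psi(\Delta(a))-2l\ \le\ \hat V(c)\ \le\ V(a)+\psi(\Delta(a)).$$

The infimum of $l$ over the children is $0$. Taking the supremum over $c$ gives (1) at $a$. MIN positions are symmetric.

The root has gap $0$, so $|\hat v-v|\le t$. Gaps are nondecreasing along a path. Applying (1) along the path to $a$ therefore gives

$$|\hat\Delta(a)-\Delta(a)|\le t+\psi(\Delta(a)),$$

which implies (2) and (3). Finally, a first move attaining $\hat v$ has $\hat\Delta=0$. ∎

## A. Upper Bounds

We first analyze a sweep with arbitrary widths and frozen positions, and then specialize.

**Lemma 2.** Let $b_0\ge b_1\ge\cdots\ge0$. Suppose the following hold during a sweep.

- Each frozen position $a$ stores a value within $\Delta(a)/2$ of $V(a)$.
- Each estimate for a cell $C$ of depth $h$ is within $\max\{b_h,\Delta(a)/2\}$ of $V(a)$, for all $a\in C$.
- For each $h<H$, at most $w_h$ cells of depth $h$ contain a live position of gap at most $10b_h$.

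Then, for each $h<H$, every cell of depth $h$ containing a live position of gap at most $2b_h$ is expanded. Moreover, the final truncated game is $b_H$-accurate.

*Proof.* We use induction on $h$. Let $C$ have depth $h<H$ and contain a live position $a$ with $\Delta(a)\le2b_h$. The ancestor of $C$ at depth $i<h$ contains $a$ or an ancestor of $a$. That position is live and has gap at most $2b_i$, so the ancestor cell was expanded. Thus step $h$ takes place, with $C$ in the frontier.

By induction, every live position in a frontier cell of depth $i<h$ has gap greater than $2b_i$. Its payoff error is therefore at most half its gap. It follows that the truncated game at step $h$ is $b_h$-accurate.

By Lemma 1(2), $C$ has score at most $4b_h$. By Lemma 1(3), every cell with such a score contains a live position of gap at most $10b_h$. There are at most $w_h$ of these cells, so $C$ is expanded.

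In the final frontier, live positions in cells of depth less than $H$ again have error at most half their gap. The other live positions have error at most $\max\{b_H,\Delta/2\}$. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $b_h=\delta_h$ and nothing frozen, and then apply Lemma 1. The gap of a first move $\hat a$ is $v-V(\hat a)$. ∎

**Proof of Theorem 2.** In phase $j$, an estimate differs from its mean by more than $t_j/2$ with conditional probability at most $2\exp(-\Lambda)\le\eta/n$. There are at most $n$ estimates. We work on the event, of probability at least $1-\eta$, that no such deviation occurs. Since

$$\max\{\delta_h,\Delta/4\}+t_j/2\le\max\{2\delta_h,\ t_j,\ \Delta/2\},$$

the second hypothesis of Lemma 2 holds in phase $j$ with $b_h=\max\{2\delta_h,t_j\}$. Here $b_h=2\delta_h$ for $h<H(t_j)$, and $b_{H(t_j)}=t_j$.

*The widths.* The count $N_h(u)$ is nondecreasing in $h$. In a tree game this is because a best move preserves the gap, and in a box game because the children partition their parent. Also $N_h(u)\ge1$ for $u>0$. Since $M_j\le9\Lambda\max\{1,\sigma^2/t_j^2\}$, the condition on $n$ gives

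$$m_j\ge\Lambda\,(H(\varepsilon)+1)\,N_{H(t_j)}(100t_j)\qquad(j\le J).$$

So in these phases $m_j\ge1$, and

$$w_h\ge N_h(100t_j)\quad\text{for all } h<H(t_j).\tag{1}$$

*The induction.* We show for each $j\le J$ that:

- Lemma 2 applies to phase $j$ with $H=H(t_j)$;
- the output of phase $j$ is accepted;
- after phase $j$, every frozen position has gap greater than $2t_j$ and stored error at most half its gap.

The first hypothesis of Lemma 2 holds by induction. For the third, let $a$ be a live position in a cell of depth $h<H(t_j)$, with $\Delta(a)\le10b_h=20\delta_h$. By (1), it suffices to show that $\Delta(a)\le100t_j$.

For $j=0$ this is immediate. For $j\ge1$, the final truncated game of phase $j-1$ was $t_{j-1}$-accurate. Its positions that remain live have $\hat\Delta\le4t_{j-1}$, and hence gap at most $10t_{j-1}=20t_j$. If $a$ is one of them, we are done.

Otherwise the game is a tree game, and $a$ lies below a live stopping position $a'$ of depth $i<h$ that was not expanded in phase $j-1$. If $i\ge H(t_{j-1})$, then $\delta_i\le t_j$. If $i<H(t_{j-1})$, then Lemma 2 for phase $j-1$ gives $4\delta_i<\Delta(a')\le20t_j$. In both cases $\Delta(a)\le20\delta_i\le100t_j$.

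Lemma 2 now shows that the final game of phase $j$ is $t_j$-accurate. For $j\ge1$, we get $|\hat v_j-\hat v_{j-1}|\le t_j+t_{j-1}=3t_j$. Also $\Delta(\hat a_j)\le2t_j$, so $\hat a_j$ is not frozen and the output is accepted. A newly frozen position has gap greater than $2t_j$ by Lemma 1(2). Its stored error is at most half its gap by Lemma 1(1). This completes the induction.

*The output.* The last accepted phase is $J$ or later. The acceptance test gives

$$|\hat v-v|\le t_J+\sum_{j>J}3t_j=4\varepsilon.$$

The returned move is live after phase $J$. It belongs to that phase's truncated game because $w_0\ge1$. Its gap is therefore at most $10\varepsilon$. ∎

**Proof of Corollary 1.** If $\sigma=0$ and $d=0$, then $w_h\ge A$ for $h<\lfloor m/A^2\rfloor$, and Theorem 1 applies.

If $\sigma=0$ and $d>0$, take the largest $H$ with $A\rho^{-dH}H(1+\ln m)\le m$. Theorem 1 applies with this $H$. We have $H=O(\log m)$, and maximality gives $\rho^{-dH}=\Omega(m/\log^2m)$.

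For $\sigma>0$, note that $H(t)\ge1$ implies $100t<200\delta_{H(t)}/\rho$. Hence $\mathcal C(\varepsilon)=O(\varepsilon^{-d-2})$, and the claim follows from Theorem 2. On the failure event, the loss is at most $1$ once $\hat v$ is clipped to $[0,1]$, which never increases the loss. ∎

## B. Lower Bounds

We embed a read-once formula in the given game and then bound the cost of evaluating it.

**Lemma 3.** In the setting of Theorem 3, there are $L\ge N$, a read-once max–min formula $\Phi:\{-1,1\}^L\to\{-1,1\}$, and games $G_\omega$ indexed by its inputs, such that:

- the games satisfy the closeness conditions and uniform bounds stated in the theorem;
- estimating the value of $G_\omega$ with error less than $u$ determines $\Phi(\omega)$;
- the mean of each query is a known constant, or a known constant plus $s\omega_i$ for a single $i$.

All leaves of $\Phi$ have depth $h$ in a tree game and depth $k$ in a box game.

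*Proof.* Truncate $G$ at all cells of depth $h$, with payoffs $e$. In a box game, identify prefixes whose coordinates lie in the same members of the $h$-th partitions. The result is a finite game tree whose leaves are the cells. Its values are within $\delta_h$ of the true ones, so $\hat\Delta\le\Delta+2\delta_h$.

Let $T$ be its subtree of positions with $\hat\Delta\le s$. Every non-stopping position of $T$ has a child in $T$, namely a best move. So the leaves of $T$ are cells $C_1,\dots,C_L$, and $L\ge N$. Let $\Phi$ be the formula given by $T$.

To form $G_\omega$, add the constant $\hat v+s\omega_i-e(C_i)$ throughout $C_i$. In a box game, add it to $f$ on $C_i$. In a tree game, add it to $V$ and $e$ on the subtree at $C_i$, and recompute $V$ at smaller depths. Each constant has absolute value at most $2s$, and the errors at depths $h$ and beyond are unchanged. This gives the first and third properties.

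Consider a MAX position $a\in T$ with a child $c\notin T$. We have $\hat V(c)\le\hat V(a)\le\hat v+s$ and $|\hat V(c)-\hat v|>s$, so $\hat V(c)<\hat v-s$. The perturbation does not affect $c$. The symmetric statement holds at MIN positions. By backward induction, the perturbed truncated game has value $\hat v+s\Phi(\omega)$. The true value of $G_\omega$ is within $\delta_h$ of this, and $s-\delta_h\ge u$. This gives the second property. ∎

Call $-1$ *neutral* for a max gate and $+1$ neutral for a min gate.

**Proof of Theorem 3(a).** We use the standard adversary for read-once formulas. When a new leaf is queried, find its highest ancestor, possibly itself, whose leaves have now all been queried. Unless this node is the root, answer with the value that is neutral for its parent.

By induction, every fully queried child of an unfinished gate has the neutral value. While any leaf remains, setting all remaining leaves to $+1$, or all to $-1$, gives the root that value. So all $L$ leaves must be queried. ∎

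For (b) and (d) we use the spectral adversary method from quantum query complexity. For read-once formulas with exact queries, the sequential bound is due to Barnum and Saks [15] and the parallel bound to Carolan, Gilani and Vempati [16]. We give a classical version, based on Hellinger affinity, that also covers noise.

For $\alpha\in[0,\infty)^L$, define a symmetric matrix $\Gamma_\alpha$ indexed by inputs. Its $(\omega,\omega')$ entry is $\alpha_i$ if the two inputs differ only in bit $i$ and $\Phi(\omega)\ne\Phi(\omega')$. All other entries are $0$.

**Lemma 4.** $\|\Gamma_\alpha\|=\|\alpha\|_2$.

*Proof.* Let $B$ be the block with rows $\Phi^{-1}(1)$ and columns $\Phi^{-1}(-1)$, so that $\|\Gamma_\alpha\|=\|B\|$. The claim is clear for a single leaf, and we may assume that all gates are binary. If $\Phi=\max(\Phi_1,\Phi_2)$, then

$$B^\top B=B_1^\top B_1\otimes I+I\otimes B_2^\top B_2 .$$

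Hence $\|B\|^2=\|B_1\|^2+\|B_2\|^2$. For a min gate, use $BB^\top$ in the same way. ∎

**Proof of Theorem 3(b) and (d).** Let $\Gamma=\Gamma_{(1,\dots,1)}$. By Lemma 4 and Perron–Frobenius, it has a nonnegative unit eigenvector $g$ with eigenvalue $\sqrt L$. Let $p^r_\omega$ be the density of the transcript after $r$ batches, including the random seed, with respect to a common measure. Put

$$P_r=\sum_{\omega,\omega'}\Gamma_{\omega\omega'}\,g_\omega g_{\omega'}\int\sqrt{p^r_\omega\, p^r_{\omega'}} .$$

Initially $P_0=\sqrt L$. At the end, inputs with different values of $\Phi$ have transcripts at total variation distance at least $1/2$. Their affinity is then at most $\sqrt3/2$, so $P_R\le\frac{\sqrt3}2\sqrt L$.

Given a transcript $\tau$ of $r-1$ batches, suppose the next batch has $n_r$ queries, of which $\mu_i$ concern bit $i$. For two inputs that differ only in bit $i$, the answers to this batch have affinity $1-\alpha_i$. Here $\alpha_i=1-\exp(-\mu_is^2/(2\sigma^2))$ if $\sigma>0$, and $\alpha_i=\mathbf 1\{\mu_i>0\}$ if $\sigma=0$. In both cases $\alpha_i\le\min\{1,\theta\mu_i\}$, so $\|\alpha\|_2^2\le\theta n_r$.

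Let $\chi_\tau$ be the vector with entries $g_\omega\sqrt{p_\omega^{r-1}(\tau)}$. By Lemma 4,

$$P_{r-1}-P_r=\int\chi_\tau^\top\,\Gamma_{\alpha(\tau)}\,\chi_\tau\ \le\ \mathbb E\|\alpha\|_2\ \le\ \mathbb E\sqrt{\theta n_r},$$

where the input $\omega$ is drawn with probability $g_\omega^2$. Summing over $r$ and applying Cauchy–Schwarz gives

$$\big(1-\tfrac{\sqrt3}2\big)\sqrt L\le\sqrt{\theta Rn},$$

which implies (b). For (d), treat each query as its own batch. Then $\|\alpha\|_2\le\theta$, and so $(1-\frac{\sqrt3}2)\sqrt L\le\theta n$. ∎

Linear lower bounds for read-once formulas of bounded depth are known for exact queries [17]. The following argument allows both noise and errors.

**Proof of Theorem 3(c).** Set $\gamma_0=1/4$, $\gamma_{j+1}=\gamma_j^2/16$, $\beta=\gamma_k$ and $M=\lceil\beta^2/\theta\rceil$. A leaf is *hit* when the algorithm requests its $M$-th sample from it.

Consider two inputs that differ at one leaf, and stop both runs when that leaf is hit, before the answer arrives. If $\theta=1$, then $M=1$ and the stopped runs have the same law. Otherwise their Kullback–Leibler divergence is at most $2\theta(M-1)\le2\beta^2$. By Pinsker's inequality,

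$$\text{the stopped runs are within total variation distance }\beta.\tag{2}$$

*A random input.* Each gate independently designates one child, with probability proportional to the number of leaves below that child. Let $\ell(a)$ be the leaf reached from a node $a$ by following the designations. Give $\ell(\text{root})$ the value $+1$. For each non-designated child $c$ of a gate, give $\ell(c)$ the value that is neutral for the gate.

This assigns every leaf exactly once. By induction, each node $a$ has the value of $\ell(a)$, whichever value $\ell(\text{root})$ is given. In particular, flipping $\ell(\text{root})$ flips $\Phi$.

Let $a_0,\dots,a_k$ be the path to an independent uniformly random leaf, and let $q_j$ be the probability that $\ell(a_j)$ is hit. Correctness of the algorithm and (2) give $q_0\ge1/2-\beta\ge\gamma_0$.

*From one level to the next.* Condition on $a_j=a$ and on all designations except that of $a$. The designated child $c$ of $a$ and the node $c'=a_{j+1}$ are then independent with a common law $\pi$.

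Let $\omega^\circ$ be the input in which $\ell(c'')$ is neutral for $a$, for every child $c''$ of $a$, and all other leaves have their assigned values. This input does not depend on $c$. The actual input differs from it at most at $\ell(c)$.

Write $T_c$ for the time at which $\ell(c)$ is hit. For a run on $\omega^\circ$, let $Y$ be the $\pi$-mass of the children whose leaf is hit. By (2), the conditional probability that $\ell(a)=\ell(c)$ is hit on the actual input is at most $\mathbb EY+\beta$.

On $\omega^\circ$, the event $\{T_{c'}\le T_c<\infty\}$ has probability at least $\mathbb E[Y^2]/2$, by the symmetry of $c$ and $c'$. This event is determined by the run stopped at $T_c$. By (2) again, $\ell(c')$ is hit on the actual input with conditional probability at least $\mathbb E[Y^2]/2-\beta$.

Averaging over the conditioning and applying Jensen's inequality gives

$$q_{j+1}\ge\tfrac12(q_j-\beta)_+^2-\beta .$$

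For $j<k$ we have $\beta\le\gamma_{j+1}\le\gamma_j/2$. So $q_j\ge\gamma_j$ implies $q_{j+1}\ge\gamma_j^2/8-\beta\ge\gamma_{j+1}$.

The expected number of leaves hit is therefore $Lq_k\ge L\beta$. Each hit costs $M$ queries, so $n\ge\beta^3L/\theta$. ∎

## C. Proofs of the Propositions

**Proof of Proposition 1.** All positions belong to MAX. The base game has an infinite path, the spine, on which $V=e=0$. Put $g_j=100^{-j}$. For $j=1,\dots,J$, the spine position at depth $(j-1)(b+1)$ has a second move, leading to a complete binary tree of height $b$. Each leaf of that tree continues by forced moves. On this whole branch, $V=e=-g_j$. The base game has value $0$ and uniform bound $\delta\equiv0$.

For each $j$ and each of the $W$ leaves of branch $j$, form an alternative game. Set $V=e=g_j$ on that leaf and its continuation, recompute $V$ at its ancestors, and keep all other evaluations. This game has value $g_j$. It has the uniform bound $\delta_h=2g_j$ for $h<j(b+1)$ and $\delta_h=0$ afterwards.

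Earlier branches have gap greater than $20g_j$, and later branches begin at depths greater than $j(b+1)$. So only the spine and the inner nodes of branch $j$ contribute to the stated sum, which is at most $H+W$.

To distinguish the base game from an alternative, the algorithm must, on the base game, query the altered path with probability at least $1/2$. There are $JW$ disjoint such paths, so $n\ge JW/2$. ∎

**Proof of Proposition 2.** Let $a$ be a position of depth $h$ in $F^-$ or $F^+$. Every stopping position of the finer frontier at or below $a$ has error at most $\delta_h$. Hence $|\hat V(a)-V(a)|\le\delta_h$, and both $V(a)$ and $\hat V(a)$ lie within $2\delta_h\le\delta'_h$ of $e(a)$. Minimax backup is monotone, so both $v$ and $\hat v$ lie in $[v^-,v^+]$. ∎
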